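# The query complexity of sampling from mixtures of weakly smooth distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak smoothness has been proposed as a way to extend sampling theory to mixtures, but mixing does not preserve it. We assume it only for the components, and we assume a Poincaré inequality with constant $\gamma$ for the mixture. Let the component potentials have $\alpha$-Hölder gradients with constant $L$. From a warm start, a finite mixture can be sampled with $\tilde O(L^{2/(1+\alpha)}d^{\alpha/(1+\alpha)}/\gamma)$ queries, with polylogarithmic dependence on the accuracy and on the number of components. We prove a matching lower bound for all algorithms. For smooth components the complexity is therefore $\tilde\Theta(L\sqrt d/\gamma)$, although a single component needs only $d^{o(1)}$ queries. For arbitrary mixtures, including continuous ones, a sampler with momentum needs $\tilde O(Ld^{3/4}/\gamma)$ queries in the smooth case. All three results extend to sums of Hölder moduli.

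**Keywords:** non-convex sampling, mixtures, weak smoothness, Poincaré inequality, query complexity.

## 1 Introduction

Much of Bayesian computation consists of drawing samples from a density $\pi\propto e^{-U}$ on $\mathbb R^d$ using evaluations of $U$ and $\nabla U$. When $\nabla U$ is $L$-Lipschitz, a log-Sobolev or Poincaré inequality with constant $\gamma$ can replace convexity in the analysis of Langevin algorithms [2, 5]. Hölder gradients are treated in [3, 4, 5]. The proximal sampler [6, 7] reaches the rate $\tilde O(L^{2/(1+\alpha)}d^{\alpha/(1+\alpha)}/\gamma)$ for such potentials [8]. For $\alpha=1$ the factor $\sqrt d$ has since been reduced to $d^{1/5}$ [9] and then to $d^{o(1)}$ [10, 11, 12]. The known lower bounds in this setting are $\Omega(L/\gamma)$ and subpolynomial functions of $d$ [12, 13].

Nguyen, Dang and Chen [1] wanted a theory that covers mixtures of distributions with different tails. To this end they bounded the increments of $\nabla U$ by a sum of Hölder terms. A mixture, however, need not inherit this condition. The score of a mixture of two Gaussians can fail to be uniformly continuous [14]. The available general guarantees are exponential in $d$ [14], or polynomial under further local Lipschitz bounds on the mixture itself [15].

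The difficulty can be seen in the identity
$$\nabla^2U(x)=\mathbb E[\nabla^2U_i(x)\mid x]-\operatorname{Cov}(\nabla U_i(x)\mid x),$$
where $i$ is the hidden label of the component. Gradients of smooth components can have length $\sqrt{Ld}$. The direct bound on the last term is thus of order $Ld$, and inserting it into the smooth theory gives at best $Ld/\gamma$ queries.

This paper determines the cost of mixing. We state the results here for a single exponent $\alpha$.

First, a mixture of $N$ weakly smooth, possibly non-log-concave components can be sampled from a warm start with
$$\tilde O\big(L^{\frac2{1+\alpha}}\,d^{\frac{\alpha}{1+\alpha}}\,\gamma^{-1}\big)\tag{1.1}$$
queries to the potential of the mixture. The bound is polylogarithmic in $N$ and independent of the weights. The components are never evaluated separately.

Second, the rate (1.1) is optimal up to logarithms, for every $\alpha$, even among algorithms that use derivatives of all orders. For $\alpha=1$ the hard mixtures satisfy a log-Sobolev inequality, and their components are strongly log-concave with condition number below $2$. Mixtures are therefore polynomially harder than their components, even at constant $L/\gamma$.

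Third, every mixture, with no restriction on the mixing measure, can be sampled from a warm start with
$$\tilde O\big(L^{\frac2{1+\alpha}}\,d^{\frac{3\alpha}{2(1+\alpha)}}\,\gamma^{-1}\big)\tag{1.2}$$
queries. This class contains all Gaussian convolutions and all marginals of weakly smooth densities. The algorithm uses momentum, a direction suggested in [1]. To our knowledge, (1.2) is the first bound sublinear in $d$ for arbitrary mixtures of smooth densities.

Several ingredients come from earlier work. The rejection step follows [8, 16]. The oscillating perturbation in the lower bound was used against the Metropolis-adjusted Langevin algorithm in [18]. Hiding mass from an oracle is a standard device [13, 17], and so is the two-scale proof of functional inequalities [19]. The momentum sampler combines overrelaxation [20] with the boomerang process [21], in the manner of the proximal bouncy particle sampler [22]. Its analysis follows the divergence approach to hypocoercivity [23] and the time averaging of [24]. The main new ingredients are Lemma 3.1, the construction in Theorem 3.2, and Lemmas 4.1 and 4.2, which replace a lower bound on the Hessian.

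Section 2 gives the assumptions and smoothing estimates. Section 3 treats finite mixtures, Section 4 treats arbitrary mixtures, and Section 5 concludes. The proofs are in the appendices.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The symbol $\|\cdot\|_q$ denotes an $L^q$ norm, and $\|\cdot\|=\|\cdot\|_2$. The vectors $\xi,\xi'$ are independent standard Gaussians, and $\varphi_t$ is the density of $N(0,tI)$. The letters $c,C$ denote positive universal constants.

### 2.1 Assumptions on the potential $U$

Fix a finite sum $\omega(r)=\sum_mL_mr^{\alpha_m}$ with $L_m>0$ and $0<\alpha_m\le1$, as in [1].

**Assumption 2.1** (weakly smooth components). We have $\pi=\int\pi_i\,\nu(di)$ for a probability measure $\nu$ and a measurable family of probability densities $\pi_i=e^{-U_i}$ such that
$$|\nabla U_i(x)-\nabla U_i(y)|\le\omega(|x-y|)\qquad\text{for all }x,y.$$

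**Assumption 2.2** ($PI(\gamma)$). Every smooth $f$ satisfies $\operatorname{Var}_\pi f\le\gamma^{-1}\mathbb E_\pi|\nabla f|^2$.

**Assumption 2.3** (warm start). The algorithm receives a sample from a density $p_0\le M\pi$.

A query at $x$ returns $U(x)$ and $\nabla U(x)$, where $U=-\log\pi$ up to an unknown additive constant. The algorithm knows $\omega,\gamma,M$. In Section 3 it also knows a bound $N$ on the number of components.

The rates are expressed through
$$\Psi(r)=r\omega(r),\qquad \Gamma(t)=\frac t{\Psi^{-1}(t)}=\omega(\Psi^{-1}(t)),\qquad K=\Gamma(\sqrt d),\qquad G=\Gamma(d).$$
If $\omega(r)=Lr^\alpha$, then $\Gamma(t)=L^{1/(1+\alpha)}t^{\alpha/(1+\alpha)}$. In general, for $b\ge1$,
$$\Gamma(t)\le\Gamma(bt)\le\sqrt b\,\Gamma(t),\qquad K^2\le\Gamma(1)G,\qquad \omega(r)\le K\Big(1+\frac{Kr}{\sqrt d}\Big).\tag{2.1}$$
The first bound follows from $b\Psi(r)\le\Psi(br)\le b^2\Psi(r)$. For the second, $\log\Psi$ is convex in $\log r$, so $\log\Gamma$ is convex in $\log t$. The third follows from the concavity of $\omega$ and $\omega(\sqrt d/K)=K$.

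**Lemma 2.1.** *Under Assumption 2.1, $U$ is $C^1$ and $\nabla U(x)=\mathbb E[\nabla U_i(x)\mid x]$. Moreover:*

*(i) $\|\nabla U\|_{L^q(\pi)}\le C\sqrt q\,G$ for $q\ge2$.*

*(ii) If $s>0$ and $\sigma$ is a $C^1$ vector field with $|\nabla\sigma|\le1/(2s)$, then*
$$\mathbb E_\pi\exp\big(s\langle\nabla U,\sigma\rangle-s\operatorname{div}\sigma-\Psi(s|\sigma|)\big)\le2 .$$

*(iii) If Assumption 2.2 holds, then $\gamma\le CG^2/d\le CK^2/\sqrt d$.*

*Proof.* See Appendix B. ∎

Parts (i) and (ii) also apply to a single component, and to any Gaussian convolution of $\pi$ or $\pi_i$, since a convolution is a mixture of translates.

### 2.2 Gaussian smoothing of the components

Smoothing is used only in the analysis. Put $\tilde U_i(x)=\mathbb E\,U_i(x+\xi/K)$.

**Lemma 2.2.** *We have $|\nabla\tilde U_i-\nabla U_i|\le K$ and $|\nabla^2\tilde U_i|\le K^2$ everywhere.*

*Proof.* See Appendix B. ∎

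## 3 Optimal sampling from finite mixtures

### 3.1 Recall: the proximal sampler

Let $\Pi(dx,dy)=\pi(x)\varphi_h(y-x)\,dx\,dy$, and let $\pi(\cdot\mid y)$ be the conditional law of $x$. The proximal sampler alternates the draws $y\sim N(x,hI)$ and $x\sim\pi(\cdot\mid y)$. Under $PI(\gamma)$, the law $p_n$ of its $n$th iterate satisfies [7, Theorem 4]
$$\chi^2(p_n\,|\,\pi)\le(1+\gamma h)^{-2n}\chi^2(p_0\,|\,\pi).\tag{3.1}$$
The task is to implement the second draw with $h$ as large as possible.

### 3.2 Main result: the upper bound

The key fact is that components which compete at a typical point have gradients within distance about $K$. For smooth components this distance is $\sqrt L\,d^{1/4}$, far below $\sqrt{Ld}$.

**Lemma 3.1.** *Suppose Assumption 2.1 holds with at most $N$ components. Let $x\sim\pi$, and let $i,j$ be independent draws from the conditional law of the label given $x$. For $q\ge2$,*
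$$\mathbb P\big(|\nabla U_i(x)-\nabla U_j(x)|>C\sqrt q\,K\big)\le6Ne^{-q}.$$

*Proof.* See Appendix C.2. ∎

Take $h=c/(qK)^2$ with $c$ small. Given $(x,y)$, replace the draw from $\pi(\cdot\mid y)$ by the following step.

1. Put $g=\nabla U(x)$ and $W(z)=U(z)-\langle g,z\rangle$.
2. Draw $z_0,\dots,z_J$ independently from $N(y-hg,hI)$, where $J=\lceil16q\rceil$.
3. For $l=1,\dots,J$, accept $z_l$ with probability $\min\{1,\frac14e^{W(z_0)-W(z_l)}\}$. Return the first accepted point, or $x$ if there is none.

**Lemma 3.2.** *In the setting of Lemma 3.1, the total variation distance between the law of this output and $\pi(\cdot\mid y)$, averaged over $(x,y)\sim\Pi$, is at most $Cq\,(dNe^{-q})^{1/4}$.*

*Proof.* See Appendix C.3. ∎

**Theorem 3.1.** *Suppose Assumptions 2.1–2.3 hold with at most $N$ components. Let $0<\epsilon\le1/2$ and $q=C\log\big(2+NMK^2/(\gamma\epsilon)\big)$. After $n=\lceil C\log(M/\epsilon)/(\gamma h)\rceil$ iterations, the law of the iterate is within $\epsilon$ of $\pi$ in total variation. The number of queries is*
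$$O\big(q^4K^2/\gamma\big).$$

*Proof.* See Appendix C.4. ∎

### 3.3 Main result: the lower bound

Call an oracle *local* if its answer at $x$ depends only on the restriction of $U$ to an arbitrarily small neighborhood of $x$.

**Theorem 3.2.** *Let $d$ exceed a universal constant, let $\omega$ be any modulus as above, and put $\Lambda=\log(K^2/\gamma)$. Suppose $\gamma\le cG^2/d$ and $\Lambda\le d^{1/6}$. There is a family of mixtures satisfying Assumptions 2.1–2.3, with $\log N\le8\Lambda^2$, $M=10$ and a common known $p_0$, with the following property. Every randomized adaptive algorithm that makes at most*
$$\frac{c\,K^2}{\gamma\,\Lambda^9}$$
*queries to a local oracle has total variation error greater than $1/2$ on some member of the family.*

*If $\omega(r)=Lr$, the mixtures can be taken to satisfy the log-Sobolev inequality with constant $\gamma$, with $\frac38LI\preceq\nabla^2U_i\preceq\frac58LI$ for every component.*

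*Proof.* See Appendix D. ∎

By Lemma 2.1(iii), the condition $\gamma\le cG^2/d$ loses only a constant factor. Thus, for mixtures with quasi-polynomially many components, the query complexity is $\tilde\Theta(K^2/\gamma)$.

The hard mixtures have components with little overlap in total variation, which can nevertheless be transported onto one another by displacements of length $\tilde O(1/K)$. A search problem placed on the labels then contributes about $K^2$ times less than its size to $1/\gamma$.

## 4 Extended result: arbitrary mixtures

Lemma 3.1 takes a union bound over the components. We now remove all dependence on their number. Rescale space so that $\Gamma(1)=1$, which divides $G$ by $\Gamma(1)$ and $\gamma$ by $\Gamma(1)^2$. Then
$$1\le K^2\le G\le\sqrt d,\qquad \Psi(r)\le1+r^2,\qquad\gamma\le C.$$
For $q\ge2$ and a small constant $c$, choose
$$T=\frac1{qG},\qquad h\in[cT^2/2,\,cT^2]\ \text{ with }T/h\text{ a power of two},\qquad p=\sqrt{h/T}.$$
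Throughout this section Assumptions 2.1 and 2.2 hold, and $\rho=\pi*\varphi_h$.

### 4.1 A substitute for the Hessian lower bound

The next estimate bounds $\Delta\rho$ from above. It is linear in the density, so it passes from the components to any mixture.

**Lemma 4.1.** *There is a function $A\ge0$ with $\|A\|_{L^q(\rho)}\le CqG$ such that, for every nonnegative $\phi\in C_c^1$,*
$$\int\phi\,\Delta\rho\,dx\le\int\big(A\phi+K|\nabla\phi|\big)\rho\,dx .$$

*Proof.* See Appendix E.1. ∎

It yields a Poincaré inequality in which the gradient is measured in a negative Sobolev norm.

**Lemma 4.2.** *Let $f$ be bounded with bounded derivatives of all orders, and let $|\nabla f|\le B$. With norms in $L^2(\rho)$, suppose that $\sqrt h\,\|\nabla f\|\le a\sqrt T$ and*
$$\Big|\int\langle\nabla f,V\rangle\,d\rho\Big|\le a\big(\|V\|+\sqrt T\,\|\nabla V\|\big)\qquad\text{for all vector fields }V\in C_c^\infty.\tag{4.1}$$
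*Then $(\operatorname{Var}_\rho f)^{1/2}\le C\gamma^{-1/2}(a+e^{-q/8}B)$.*

*Proof.* See Appendix E.2. ∎

### 4.2 Sampling with momentum

We use four moves on $(x,y)$, each of which preserves $\Pi$. The difference $y-x$ acts as a velocity.

- $\mathsf E_x$ keeps $x$ and redraws $y\sim N(x,hI)$.
- $\mathsf E_y$ keeps $y$ and redraws $x\sim\pi(\cdot\mid y)$.
- $\mathsf J$ replaces $y$ by $2x-y$.
- $\mathsf B$ keeps $y$ and moves $x$ as follows.

Draw $\tilde x\sim\pi(\cdot\mid y)$ and $v\sim N(0,I)$ independently of $x$. Put $g=\nabla U(\tilde x)$, use the coordinate $z$ given by $x=y-hg+\sqrt h\,z$, and let $W(z)=U(x)-\sqrt h\langle g,z\rangle$. Run $\dot z=v$, $\dot v=-z$ for half a period. At rate $\langle v,\nabla W(z)\rangle_+$, reflect $v$ in the hyperplane orthogonal to $\nabla W(z)$.

This is the boomerang process, which preserves the density proportional to $e^{-W(z)-|z|^2/2-|v|^2/2}$ [21]. Its $z$-marginal is $\pi(\cdot\mid y)$ in the new coordinate. The quantity $|z|^2+|v|^2$ is conserved, so the rates are bounded along each trajectory.

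One step of the chain has the transition operator
$$\mathsf P=(1-p)\,\mathsf J\mathsf B+\tfrac p2(\mathsf E_x+\mathsf E_y).$$

**Lemma 4.3.** *Let $n_0=C(qG)^{3/2}/\gamma$. If $F$ has mean zero under $\Pi$ and $|F|\le M$, then in $L^2(\Pi)$*
$$\|F\|\le n_0\|F-\mathsf P^*F\|+C(\gamma h)^{-1/2}e^{-q/8}M .$$

*Proof.* See Appendix E.4. ∎

A *round* runs the chain for a number of steps drawn uniformly from $\{0,\dots,\lceil4n_0\rceil-1\}$. We state the result in the original units.

**Theorem 4.1.** *Suppose Assumptions 2.1–2.3 hold with an arbitrary mixing measure. Let $0<\epsilon\le1/2$ and $q=C\log\big(2+MG^2/(\gamma\epsilon)\big)$. Start from $x\sim p_0$, $y\sim N(x,hI)$, and run $\lceil\log_2(2M/\epsilon)\rceil$ rounds, implemented as in Appendix E.3. The law of the final $x$ is within $\epsilon$ of $\pi$ in total variation. The number of queries is*
$$O\big(q^{7/2}\,\Gamma(1)^{1/2}\,G^{3/2}/\gamma\big).$$

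*Proof.* See Appendix E.5. ∎

## 5 Conclusion

For finite mixtures of weakly smooth distributions, the warm-start query complexity is $K^2/\gamma$ up to logarithms. In particular, the factor $\sqrt d$ that can be reduced to $d^{o(1)}$ for one smooth density is necessary for mixtures. Two questions remain open. For arbitrary mixtures of smooth densities, we have shown only that the exponent of $d$ lies in $[1/2,3/4]$. Also, our upper bounds are polynomial in $\log M$, so they do not give the same rates from a cold start.

## Appendix A: Measure definitions and isoperimetry

We use $TV(\mu,\pi)=\sup_S|\mu(S)-\pi(S)|$ and $\chi^2(\mu\,|\,\pi)=\|d\mu/d\pi-1\|^2_{L^2(\pi)}$, so that $2TV\le\sqrt{\chi^2}$. The log-Sobolev inequality $LSI(\gamma)$ is $\operatorname{Ent}_\pi f^2\le2\gamma^{-1}\mathbb E_\pi|\nabla f|^2$. It implies $PI(\gamma)$.

The following facts are standard [25]. Both inequalities tensorize. Multiplying a density by a function with values in $[a,b]$ and renormalizing multiplies $1/\gamma$ by at most $b/a$ (Holley–Stroock). Convolution with $\varphi_h$ adds at most $h$ to $1/\gamma$. The uniform law on $[-R,R]^k$ satisfies $LSI(c/R^2)$.

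We also use Gaussian concentration, the Gaussian Poincaré inequality, and the Maurey–Pisier inequality [26]: for convex $\Phi$ and $C^1$ functions $w$ of polynomial growth,
$$\mathbb E\,\Phi\big(w(\xi)-\mathbb Ew\big)\le\mathbb E\,\Phi\big(2\langle\nabla w(\xi),\xi'\rangle\big).\tag{A.1}$$
Finally, if $Z\ge0$ and $\|Z\|_q\le z$, then Markov's inequality gives
$$\mathbb E[Z^k;\,Z>ez]\le z^ke^{k-q}\qquad(0\le k\le q).\tag{A.2}$$

## Appendix B: Proofs of the smoothing properties

**Proof of Lemma 2.1.** Each component satisfies
$$\pi_i(x+u)\ge\pi_i(x)\exp\big(-\langle\nabla U_i(x),u\rangle-\Psi(|u|)\big).\tag{B.1}$$
Integrating over $|u|\le1$ shows that $\pi_i(1+|\nabla U_i|)$ is bounded uniformly in $i$ and $x$. We may therefore differentiate under the integral, which gives the formula for $\nabla U$. Since $\pi(x+u)/\pi(x)=\mathbb E[\pi_i(x+u)/\pi_i(x)\mid x]$, Jensen's inequality shows that (B.1) also holds for $\pi$ and $U$.

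(i) Integrating (B.1) in $x$ gives $\mathbb E_\pi e^{-\langle\nabla U,u\rangle}\le e^{\Psi(|u|)}$. Take $r=\Psi^{-1}(d+q)$ and sum over an $r/2$-net, of size at most $5^d$, of the sphere of radius $r$. This gives $\mathbb E_\pi e^{r|\nabla U|/2}\le5^de^{d+q}$. Hence $\|\nabla U\|_q\le C(d+q)/r=C\Gamma(d+q)\le C\sqrt q\,G$.

(ii) The map $x\mapsto x-s\sigma(x)$ is a diffeomorphism. The power series of the logarithm gives $\log\det(I-s\nabla\sigma)\ge-s\operatorname{div}\sigma-\frac14$. Insert this bound and (B.1) into $1=\int\pi(x-s\sigma)\det(I-s\nabla\sigma)\,dx$.

(iii) Integration by parts gives $d=\mathbb E_\pi\langle\nabla U,x-\mathbb Ex\rangle\le\|\nabla U\|\sqrt{d/\gamma}$. Now use (i) and $G\le d^{1/4}K$. ∎

**Proof of Lemma 2.2.** Let $D=\nabla U_i(x+\xi/K)-\nabla U_i(x)$. The function $u\mapsto\omega(\sqrt u)^2$ is concave, so $\mathbb E|D|^2\le\omega(\sqrt d/K)^2=K^2$. This proves the first bound. Also $\nabla^2\tilde U_i(x)=K\,\mathbb E[D\xi^\top]$. Bessel's inequality, applied to each row, gives $|\mathbb E[D\xi^\top]|^2\le\mathbb E|D|^2$. ∎

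## Appendix C: Proofs for finite mixtures

### C.1 One component

**Lemma C.1.** *Fix $B\ge1$, and let $h=c/(qK)^2$ with $c$ small enough in terms of $B$. Suppose $|\nabla U_i(y-hg)-g|\le B\sqrt q\,K$, and let $\mathcal N=N(y-hg,hI)$. Then*
$$\big\|d\pi_i(\cdot\mid y)/d\mathcal N-1\big\|_{L^{2q}(\mathcal N)}\le1/20 .$$

*Proof.* The density is proportional to $e^{-w}$, where $w(\xi)=U_i(y-hg+\sqrt h\,\xi)-\sqrt h\langle g,\xi\rangle$, centered to have mean zero. By (2.1),
$$|\nabla w(\xi)|\le\sqrt h\,K\big(B\sqrt q+1+|\xi|/\sqrt d\big).$$
Apply (A.1) with $\Phi(t)=|t|^{4q}$ and with $\Phi(t)=e^{\pm4qt}$. For small $c$ this gives $\|w\|_{4q}\le CB\sqrt c$ and $\mathbb Ee^{\pm4qw}\le e^{CB^2cq}$. Therefore
$$\|e^{-w}-1\|_{2q}\le\|w\|_{4q}\,\|e^{|w|}\|_{4q}\le CB\sqrt c .$$
Dividing by $\mathbb Ee^{-w}$ proves the claim. ∎

### C.2 Proof of Lemma 3.1

Since $hK^2\le1/2$, the equation $\sigma_i(y)=\nabla\tilde U_i(y-h\sigma_i(y))$ has a unique solution. It is $C^1$, and $|\nabla\sigma_i|\le2K^2$. By Lemma 2.2, Lemma C.1 applies with $g=\sigma_i(y)$ and $B=1$.

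Write $x=y-h\sigma_i(y)+\sqrt h\,z$. By (2.1) and Lemma 2.2, $|\nabla U_i(x)-\sigma_i(y)|\le K(2+|z|/\sqrt d)$. Let $\rho_i=\pi_i*\varphi_h$ and $g_i=-\nabla\log\rho_i$. Then $g_i(y)$ is the mean of $\nabla U_i$ under $\pi_i(\cdot\mid y)$. Lemma C.1 and the Cauchy–Schwarz inequality give
$$|g_i(y)-\sigma_i(y)|\le CK,\qquad \pi_i\big(|\nabla U_i(x)-\sigma_i(y)|>C\sqrt q\,K\ \big|\ y\big)\le e^{-q}.\tag{C.1}$$

For a pair $(i,j)$, apply Lemma 2.1(ii) to $\rho_i$, with $\sigma=\sigma_i-\sigma_j$ and $s=1/(8K^2)$. By (2.1), with $\rho_i$-probability at least $1-2e^{-q}$,
$$\langle g_i,\sigma\rangle-\operatorname{div}\sigma\le8qK^2+K|\sigma|+|\sigma|^2/8.\tag{C.2}$$
Call $i$ *good at $y$* if (C.2) holds at $y$ for every $j$. Under the joint law of $(i,x,y)$, the label is good with probability at least $1-2Ne^{-q}$.

Suppose $i$ and $j$ are both good at $y$. Add (C.2) for $(i,j)$ and for $(j,i)$. The divergences cancel, and (C.1) gives
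$$|\sigma|^2-CK|\sigma|\le\langle g_i-g_j,\sigma\rangle\le16qK^2+2K|\sigma|+|\sigma|^2/4 .$$
Hence
$$|\sigma_i(y)-\sigma_j(y)|\le C\sqrt q\,K\qquad\text{whenever }i,j\text{ are good at }y.\tag{C.3}$$
In the setting of the lemma, draw $y\sim N(x,hI)$ independently of the labels. Both $(i,x,y)$ and $(j,x,y)$ have the joint law above. The claim follows from (C.1), (C.3) and a union bound. ∎

### C.3 Proof of Lemma 3.2

Put $\delta=Ne^{-q}$. We may assume that $\delta$ is small. Lemma 3.1, Lemma 2.1(i) and the Cauchy–Schwarz inequality give
$$\mathbb E\big(|\nabla U_j(x)-\nabla U_i(x)|-C\sqrt q\,K\big)_+\le CG\sqrt\delta .$$
By Jensen's inequality, the same bound holds with $g=\nabla U(x)$ in place of $\nabla U_j(x)$. Combine Markov's inequality, $G\le d^{1/4}K$, (C.1) and (C.3). Outside a set of pairs $(x,y)$ of probability $Cd^{1/4}\sqrt\delta$, two statements hold:

- $|g-\sigma_j(y)|\le C\sqrt q\,K$ for every $j$ that is good at $y$;
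- the conditional probability $\beta$, given $y$, that the label is not good is at most $\sqrt\delta$.

Fix such a pair. For good $j$,
$$|\nabla U_j(y-hg)-g|\le K+(1+hK^2)\,|g-\sigma_j(y)|\le C\sqrt q\,K .$$
So Lemma C.1 applies to all good components with the same Gaussian $\mathcal N$. The density $r=d\pi(\cdot\mid y)/d\mathcal N$ is proportional to $e^{-W}$. It has the form $(1-\beta)r_1+\beta r_2$, where $r_1,r_2$ are probability densities with respect to $\mathcal N$ and $\|r_1-1\|_{2q}\le1/20$.

Let $S=\{1/2\le r\le2\}$. Markov's inequality, applied to $|r_1-1|>1/5$ and to $\beta r_2>1/5$, gives $\mathcal N(S^c)\le C\sqrt\delta$. Consequently $\pi(S^c\mid y)\le\beta+2\mathcal N(S^c)^{1/2}\le C\delta^{1/4}$.

Condition on all $z_l$ lying in $S$. Each acceptance probability is then $r(z_l)/(4r(z_0))\in[1/16,1]$, and an accepted point has law $\pi(\cdot\mid y)$ conditioned on $S$. The error is at most $(J+1)\mathcal N(S^c)+\pi(S^c\mid y)+(15/16)^J$. ∎

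### C.4 Proof of Theorem 3.1

We have $\chi^2(p_0\,|\,\pi)\le M$, and $\gamma h\le1$ by Lemma 2.1(iii). By (3.1), the exact sampler has error at most $\epsilon/2$ after $n$ steps.

At each step of the exact sampler, the law of $(x,y)$ is at most $M\Pi$. Couple the two samplers until they first differ. By Lemma 3.2, this happens with probability at most $CnMq(dNe^{-q})^{1/4}$. Since $n\le Cq^3K^2/\gamma$ and $d\le C(K^2/\gamma)^2$, our choice of $q$ makes this at most $\epsilon/2$. Each step uses $O(q)$ queries. ∎

## Appendix D: Proof of Theorem 3.2

### D.1 Construction

The hypothesis gives $K^2/\gamma\ge\sqrt d$, so $\log d\le2\Lambda$. Fix a large constant $C_1$ and then a small constant $c_1$. Let $k$ be the largest integer with $2^k\le c_1K^2/(\gamma\Lambda^9)$. For large $d$ we have $4\le k\le2\Lambda$. Put
$$n=\lfloor d/k\rfloor,\quad D=C_1\Lambda,\quad R=kD,\quad a=\frac R{\sqrt n},\quad \sigma=\frac{\Psi^{-1}(4d)}{\sqrt d},\quad\lambda=\frac{\Psi^{-1}(16ad)}{\sqrt d}.$$
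Then $1\le a\sqrt d\le C\Lambda^{5/2}$. Hence $a\le1/4$ for large $d$, and so $\lambda\le\sigma$. Since $\Psi^{-1}(bt)\le b\Psi^{-1}(t)$ for $b\ge1$,
$$\sigma^2\le16d/G^2,\qquad\lambda^2R^2\le C\Lambda^9/K^2.\tag{D.1}$$

Let $\mu$ be the density on $\mathbb R$ proportional to $\exp(-\sqrt{1+x^2/\sigma^2})$. If $\omega(r)=Lr$, use $\exp(-x^2/\sigma^2)$ instead. Choose disjoint blocks $I_1,\dots,I_k$ of $n$ coordinates each. For $\theta\in Q=[-R,R]^k$ define the probability densities
$$p_\theta(x)=\mu^{\otimes d}(x)\,e^{\langle\theta,s(x)\rangle-\psi(\theta)},\qquad s_j(x)=\frac1{\sqrt n}\sum_{l\in I_j}\sin(x_l/\lambda).$$
Each $p_\theta$ is a product of densities $\mu_t\propto\mu\,e^{t\sin(\cdot/\lambda)}$ with $|t|\le a$.

For $v\in\{-1,1\}^k$, let $Q_v=\{\theta:D\le v_j\theta_j\le R\text{ for all }j\}$. It occupies at least a fraction $2^{-k}/4$ of $Q$. Divide $Q$ into cubes of side $D/\lceil2Dk\sqrt n\rceil$, so that each $Q_v$ is a union of cubes. Let $\Theta$ be the set of their centers. Then $|\Theta|\le d^{2k}\le e^{8\Lambda^2}$. Since $|\partial_{\theta_j}\log p_\theta|\le2\sqrt n$, each $p_\theta$ is within a factor $e$ of the density at the center of its cube.

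Let $b$ and $b_v$ be the averages of $p_\theta$ over $\Theta$ and over $\Theta\cap Q_v$. Fix a smooth $\phi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. With $\vartheta=c/d$, define
$$r_v=\frac{9b_v}b,\qquad\chi_v=(1+r_v)^{-\phi(r_v/\vartheta)},\qquad e^{-U_v}=(b+9b_v)\chi_v .$$
We have $(1+2\vartheta)^{-1}\le\chi_v\le1$, so the total mass of $e^{-U_v}$ lies in $[9,10]$. Also $e^{-U_v}\ge b$, with equality where $r_v\le\vartheta$.

The target $\pi_v\propto e^{-U_v}$ is a mixture of the normalized densities $p_\theta\chi_v$, $\theta\in\Theta$. We take $p_0=b$, which satisfies $p_0\le10\pi_v$.

### D.2 Weak smoothness of the components

The function $x\mapsto\langle\theta,s(x)\rangle$ has gradient of length at most $a\sqrt d/\lambda$ and Hessian of operator norm at most $a/\lambda^2$. The function $\log r_v$ is a difference of two log-sum-exp combinations of such functions. Hence
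$$|\nabla\log r_v|\le2a\sqrt d/\lambda,\qquad\|\nabla^2\log r_v\|_{\rm op}\le(2a+a^2d)/\lambda^2 .$$
As a function of $\log r_v$, the quantity $\log\chi_v$ has first and second derivatives bounded by $C\vartheta$. For $\vartheta=c/d$, it therefore obeys the same two bounds as $\langle\theta,s\rangle$.

It follows that, at distance $r$, the increments of $\nabla(\langle\theta,s\rangle+\log\chi_v)$ are at most
$$\frac{4a\sqrt d}\lambda\min\Big\{1,\frac r{\lambda\sqrt d}\Big\}=\frac{\omega(\lambda\sqrt d)}4\min\Big\{1,\frac r{\lambda\sqrt d}\Big\}\le\frac{\omega(r)}4 .$$
For the first choice of $\mu$, the increments of $\nabla\log\mu^{\otimes d}$ are at most $(2\sqrt d/\sigma)\min\{1,r/(\sigma\sqrt d)\}\le\omega(r)/2$. This verifies Assumption 2.1.

If $\omega(r)=Lr$, the Gaussian base has Hessian $\frac L2I$, and the perturbation has Hessian of operator norm at most $2a/\lambda^2=L/8$.

### D.3 Isoperimetry

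We first show that, for bounded Lipschitz $f$,
$$|\nabla_\theta\,\mathbb E_{p_\theta}f|\le C\lambda\,\mathbb E_{p_\theta}|\nabla f|.\tag{D.2}$$
In one dimension, write $u(x)=\sin(x/\lambda)$. Choose $m\in[-1,1]$ so that $(u-m)e^{tu}$ has mean zero over a period. This function has a primitive bounded by $C\lambda$. Since $\mu$ decreases on $[0,\infty)$, integration by parts gives
$$\Big|\int_x^\infty(u-m)\,\mu_t\Big|\le C\lambda\,\mu(x)\qquad(x\ge0),$$
and the same holds for the left tail. Taking $x=0$ gives $|\mathbb E_{\mu_t}u-m|\le C\lambda\mu(0)$. Log-concavity gives $\mu(0)\int_x^\infty\mu\le\mu(x)$ for $x\ge0$. Therefore
$$V_t(x)=\frac1{\mu_t(x)}\int_x^\infty(u-\mathbb E_{\mu_t}u)\,\mu_t$$
satisfies $|V_t|\le C\lambda$ on $\mathbb R$. Moreover $\operatorname{Cov}_{\mu_t}(f,u)=\mathbb E_{\mu_t}[f'V_t]$.

Apply this identity in each coordinate. For a unit vector $w\in\mathbb R^k$, the derivative of $\mathbb E_{p_\theta}f$ in direction $w$ is $\operatorname{Cov}_{p_\theta}(f,\langle w,s\rangle)=\mathbb E_{p_\theta}\langle\nabla f,V\rangle$. Here $|V_l|\le C\lambda|w_j|/\sqrt n$ for $l\in I_j$, and $V_l=0$ outside the blocks. Thus $|V|\le C\lambda$, which proves (D.2).

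Let $\nu_v=\frac1{10}\mathrm{Unif}(Q)+\frac9{10}\mathrm{Unif}(Q_v)$. By Holley–Stroock, $\nu_v$ satisfies $LSI(c/(2^kR^2))$. By Holley–Stroock in one dimension and tensorization, each $p_\theta$ satisfies $PI(c/\sigma^2)$. In the Gaussian case it satisfies $LSI(c/\sigma^2)$. For $\bar\pi=\int p_\theta\,\nu_v(d\theta)$, inequality (D.2) gives
$$\operatorname{Var}_{\bar\pi}f=\mathbb E_{\nu_v}\operatorname{Var}_{p_\theta}f+\operatorname{Var}_{\nu_v}\mathbb E_{p_\theta}f\le C(\sigma^2+2^kR^2\lambda^2)\,\mathbb E_{\bar\pi}|\nabla f|^2 .$$
In the Gaussian case the same bound holds for $\operatorname{Ent}_{\bar\pi}f^2$. Indeed, entropy has the same decomposition, and (D.2) applied to $f^2$ gives $|\nabla_\theta(\mathbb E_{p_\theta}f^2)^{1/2}|^2\le C\lambda^2\mathbb E_{p_\theta}|\nabla f|^2$.

The densities $\pi_v$ and $\bar\pi$ agree up to a universal factor. By (D.1), the choice of $k$, and $\gamma\le cG^2/d$, the resulting constant is at most $1/\gamma$.

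### D.4 The oracle argument

The Hessian of $\psi$ is diagonal, with entries of the form $\operatorname{Var}_{\mu_t}u$. They are at least $c$, because $\lambda\le\sigma$ and $\mu_t\ge c/\sigma$ on $[-7\sigma,7\sigma]$. So $\theta\mapsto\log p_\theta(x)$ is strongly concave on $Q$. Let $\hat\theta(x)$ be its maximizer on $Q$. Then
$$p_\theta(x)\le p_{\hat\theta}(x)\,e^{-c|\theta-\hat\theta|^2},\qquad b(x)\ge\frac{p_{\hat\theta}(x)}{e|\Theta|}.$$

The sets $E_v=\{x:v_j\hat\theta_j(x)>0\text{ for all }j\}$ are disjoint. If $x\notin E_v$, then $\hat\theta(x)$ is at distance at least $D$ from $Q_v$. Hence
$$r_v(x)\le9e\,|\Theta|\,e^{-cD^2}<\vartheta$$
when $C_1$ is large. Thus $U_v=-\log b$ in a neighborhood of each point outside $E_v$. In particular $\pi_v(E_v)\ge8/9$.

Consider an algorithm with at most $2^k/4$ queries. Fix its randomness, including its samples from $p_0$, and run it on the potential $-\log b$. Its queries and output meet at most $2^k/4+1\le2^k/3$ of the sets $E_v$. For every other $v$, the run on $U_v$ is identical and ends outside $E_v$.

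Averaging over the randomness and over $v$, we find a $v$ for which the output lies in $E_v$ with probability at most $1/3$. The error on $\pi_v$ is at least $8/9-1/3>1/2$. ∎

## Appendix E: Proofs for arbitrary mixtures

We use the normalization and parameters of Section 4.

### E.1 Proof of Lemma 4.1

For one component, put $a_i=\langle\nabla U_i,\nabla\tilde U_i\rangle-\Delta\tilde U_i$, so that $-\operatorname{div}(\pi_i\nabla\tilde U_i)=a_i\pi_i$. By Lemma 2.2,
$$-\int\langle\nabla\phi,\nabla\pi_i\rangle\,dx=\int\langle\nabla\phi,\nabla U_i\rangle\,d\pi_i\le\int\big((a_i)_+\phi+K|\nabla\phi|\big)\,d\pi_i .$$
Apply Lemma 2.1(ii) with $\sigma=\nabla\tilde U_i$ and $s=1/(2G)$. It gives $sa_i\le1+s^2|\nabla\tilde U_i|^2+\zeta$ for a function $\zeta$ with $\mathbb E_{\pi_i}e^\zeta\le2$. By Lemma 2.1(i) and Lemma 2.2, $\|(a_i)_+\|_{L^q(\pi_i)}\le CqG$.

The density $\rho$ is a mixture of translated components. Average the inequality over this mixture, and let $A$ be the conditional expectation of $(a_i)_+$ given the position. Jensen's inequality bounds $\|A\|_q$. ∎

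### E.2 Proof of Lemma 4.2

Let $P_t$ denote convolution with $\varphi_t$, and put $S_t=t^{-1}\int_0^tP_s\,ds$. Write $\varepsilon=e^{-q/4}$ and $\theta=\sqrt\varepsilon\,B$.

*Step 1: an energy estimate.* Let $Z$ be a smooth vector field with bounded derivatives and $|Z|\le B$. Define
$$j_t=P_t(\rho Z),\qquad w_t=\rho+\varepsilon P_t\rho,\qquad V_t=j_t/w_t,\qquad \mathcal Q(t)=\int|V_t|^2w_t\,dx .$$
Then $|V_t|\le B/\varepsilon$. The chain rule, applied to $|j|^2/w$, gives
$$(\partial_t-\tfrac12\Delta)\big(|V_t|^2w_t\big)=-w_t|\nabla V_t|^2+\tfrac12|V_t|^2\Delta\rho .$$
Integrate against a smooth cutoff $\chi(x/R)$. Apply Lemma 4.1 to $\phi=\chi(x/R)|V_t|^2$, and use $2K|V_t||\nabla V_t|\le|\nabla V_t|^2+K^2|V_t|^2$. The terms containing derivatives of the cutoff vanish as $R\to\infty$, because $V_t$ is bounded. We obtain
$$\mathcal Q(t)+\tfrac12\int_0^t\|\nabla V_s\|^2ds\le\|Z\|^2+\tfrac12\int_0^t\!\!\int(A+K^2)|V_s|^2\,d\rho\,ds .$$
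By (A.2), the inner integral is at most $CqG\,(\mathcal Q(s)+\theta^2)$. Since $T=1/(qG)$, Grönwall's inequality yields
$$\sup_{t\le T}\mathcal Q(t)+\int_0^T\|\nabla V_s\|^2ds\le C(\|Z\|+\theta)^2.\tag{E.1}$$

*Step 2: duality.* If $|Z'|\le B$, then
$$\int\langle P_sZ',Z\rangle\,d\rho=\int\langle Z',V_s\rangle\,w_s\,dx\le\int\langle Z',V_s\rangle\,d\rho+\theta\,\mathcal Q(s)^{1/2}.\tag{E.2}$$
Taking $Z=P_sZ'$ and using (E.1) gives
$$\|P_sZ'\|\le C(\|Z'\|+\theta)\qquad(s\le T).\tag{E.3}$$
Next take $Z'=\nabla f$ and $Z=\nabla S_tf$, and average (E.2) over $s\in[0,t]$. By a cutoff, (4.1) extends to the fields $V_s$. Hence $\|Z\|^2\le C(a\sqrt{T/t}+\theta)(\|Z\|+\theta)$, and so
$$\|\nabla S_tf\|\le C\big(a\sqrt{T/t}+\theta\big)\qquad(t\le T).\tag{E.4}$$

*Step 3: removing the smoothing.* Let $u$ be bounded with bounded derivatives and $|\nabla u|\le B$. Put $e_s=P_su-u$ and $m=\|\nabla u\|+\theta$. For $s\le T$, integration by parts, (E.3), Lemma 2.1(i) and (A.2) give
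$$\frac d{ds}\|e_s\|^2=-\int\langle\nabla e_s+e_s\nabla\log\rho,\ \nabla P_su\rangle\,d\rho\le Cm^2+C\sqrt q\,G\,m\,\|e_s\| .$$
Therefore
$$\|P_tu-u\|\le C\big(\sqrt t+t/T\big)(\|\nabla u\|+\theta)\qquad(t\le T).\tag{E.5}$$
Since $h/T\le\sqrt h$, this gives $\|S_hf-f\|\le C(a+\theta)$.

We also have $S_{2t}f-S_tf=\frac12(P_t-I)S_tf$. By (E.4) and (E.5), its norm is at most
$$Ca\big(\sqrt T+\sqrt{t/T}\big)+C\theta\big(\sqrt t+t/T\big).$$
Sum over $t=h,2h,\dots,T/2$, and use $\sqrt T\log(T/h)\le C$. This gives $\|f-S_Tf\|\le C(a+\theta)$.

Finally, $\rho$ satisfies $PI(c\gamma)$, so (E.4) gives $(\operatorname{Var}_\rho S_Tf)^{1/2}\le C\gamma^{-1/2}(a+\theta)$. The lemma follows because $\gamma\le C$. ∎

### E.3 Implementation of the moves

**Lemma E.1.** *Let $(x,y)\sim\Pi$ and $x'=y+\sqrt h\,\xi'$. Then $\mathbb P(|U(x')-U(x)|>1)\le Ce^{-q}$.*

*Proof.* First take a single component. Let $R=3\sqrt{hdq}\le d/G$, so that $\omega(2R)\le2G$. By Lemma 2.1(i), except with probability $Ce^{-q}$, both $x$ and $x'$ lie in the ball $\mathcal B$ of radius $R$ about $y$, and $U_i$ is $C\sqrt q\,G$-Lipschitz on $\mathcal B$.

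Fix a $y$ with this Lipschitz property. Extend $U_i$ from $\mathcal B$ with the same Lipschitz constant, and subtract its mean under $\mathcal N=N(y,hI)$ to obtain a function $w$. For small $c$, Gaussian concentration gives $\mathcal N(|w|>1/20)\le2e^{-2q}$ and $\mathbb E_{\mathcal N}e^{-2w}\le2$. It follows that
$$\pi_i\big(\mathcal B\cap\{|w|>1/20\}\ \big|\ y\big)\le\frac{\mathbb E_{\mathcal N}[e^{-w};\,|w|>1/20]}{\mathbb E_{\mathcal N}[e^{-w};\,\mathcal B,\ |w|\le1/20]}\le Ce^{-q}.$$
Thus $|U_i(x')-U_i(x)|\le1/10$ except with probability $Ce^{-q}$.

For the mixture, $\pi(x')/\pi(x)=\mathbb E[\pi_i(x')/\pi_i(x)\mid x,x']$. If this ratio is below $1/e$, the exceptional event above has conditional probability at least $1/2$. So $\mathbb P(\pi(x')<\pi(x)/e)\le Ce^{-q}$. Exchanging $x$ and $x'$ in the joint density $\pi(x)\varphi_{2h}(x'-x)$ shows that $\mathbb P(\pi(x')>e\pi(x))$ is no larger. ∎

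The same exchange shows that, for bounded $H\ge0$,
$$\mathbb EH(x',y)\le e\,\mathbb EH(x,y)+Ce^{-q}\sup H.\tag{E.6}$$

*Drawing from $\pi(\cdot\mid y)$.* Given $(x,y)$, propose $z\sim N(y,hI)$ and accept with probability $\min\{1,e^{U(x)-U(z)-2}\}$. Stop after $Cq$ proposals.

Without the cap, the error is at most the $\pi(\cdot\mid y)$-measure of $\{z:U(z)<U(x)-2\}$. Its average under $\Pi$ is at most $Ce^{-q}$, by Lemma E.1 applied twice with the same $x'$. Except on a set of $\Pi$-measure $Ce^{-q}$, each proposal is accepted with probability at least $e^{-3}/2$. So the cap adds an error of at most $Ce^{-q}$.

*The boomerang move.* Propose reflection times by a Poisson clock of rate one, capped at $Cq$ events. Accept each with probability $\min\{1,\langle v,\nabla W\rangle_+\}$.

We have $\nabla W=\sqrt h\,(\nabla U(x)-\nabla U(\tilde x))$. In the stationary exact process, Lemma 2.1(i) therefore gives $\|\langle v,\nabla W\rangle\|_q\le Cq\sqrt h\,G\le1/e$. The probability that truncating the rate changes the path is at most $C\,\mathbb E(\langle v,\nabla W\rangle-1)_+\le Ce^{-q}$. The cap is reached with probability at most $Ce^{-q}$.

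Thus one step of $\mathsf P$ costs $O(q)$ queries, and its error averaged under $\Pi$ is at most $Ce^{-q}$.

### E.4 Proof of Lemma 4.3

Norms and inner products are in $L^2(\Pi)$. Fix a vector field $V=V(y)\in C_c^\infty$, and write $[V]=K\|V\|+\|\nabla V\|$.

*Step 1: a divergence bound.* Let $D=\langle\nabla U(x),V(y)\rangle-\operatorname{div}V(y)$. We claim that
$$\|D\|\le C[V].\tag{E.7}$$
Define $D_i$ and $\tilde D_i$ in the same way from $U_i$ and $\tilde U_i$. Under the density $\pi_i(x)\varphi_h(y-x)$, integration by parts gives $\mathbb E[D_i\psi]=\mathbb E\langle V,(\nabla_x+\nabla_y)\psi\rangle$. Use this with $\psi=\tilde D_i$. Use it again with $\psi=1$ and with $V$ replaced by $V'=(V\cdot\nabla)V$. Combining the two identities gives
$$\mathbb E[D_i\tilde D_i]=\mathbb E\big[\langle\nabla^2\tilde U_i\,V,V\rangle+\operatorname{tr}((\nabla V)^2)+\langle\nabla\tilde U_i-\nabla U_i,V'\rangle\big].$$
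Since $|D_i-\tilde D_i|\le K|V|$, Lemma 2.2 yields $\mathbb ED_i^2\le C\,\mathbb E(K^2|V|^2+|\nabla V|^2)$. Average over $i$ and use $D=\mathbb E[D_i\mid x,y]$.

*Step 2: two test functions.* Let $\bar V(x)=\mathbb E[V(y)\mid x]$ and $m(y)=\mathbb E[x\mid y]=y-h\,\mathbb E[\nabla U(x)\mid y]$. Put
$$\Phi_1=\langle y-x,\bar V(x)\rangle,\qquad\Phi_2=\langle m(y)-x,V(y)\rangle .$$
Then $\mathsf J\Phi_1=-\Phi_1$ and $\|\Phi_1\|\le\sqrt h\,\|V\|$. Both $\Phi_2$ and $\mathsf B\Phi_2$ have conditional mean zero given $y$. We claim that
$$\|\Phi_1-\Phi_2\|+\|\Phi_2+\mathsf B\Phi_2\|\le Ch[V].\tag{E.8}$$

For the first term, write
$$\Phi_2-\Phi_1=\big(\langle y-x,V-\bar V\rangle-h\operatorname{div}V\big)-h\,\mathbb E[D\mid y].$$
By Gaussian integration by parts given $x$, the bracket has second moment $h\|V-\bar V\|^2+h^2\mathbb E\operatorname{tr}((\nabla V)^2)$. The Gaussian Poincaré inequality gives $\|V-\bar V\|^2\le h\|\nabla V\|^2$. Together with (E.7), this bounds the first term in (E.8).

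For the second term, let $z_0,z_1$ be the initial and final positions of the boomerang process, and let $x_1$ be the final value of $x$. Then
$$x+x_1-2m(y)=\sqrt h\,(z_0+z_1)-2h\big(g-\mathbb E[\nabla U(x)\mid y]\big).$$
The last term has conditional mean zero given $(x,y)$. After half a period, $z_0+z_1=\sum_l\sin(t_l)\,\Delta v_l$, where $\Delta v_l$ is the jump of the velocity at time $t_l$. With $\mathbf n=\nabla W/|\nabla W|$, the compensator of this sum is
$$-2\int\sin(t)\,\langle v,\mathbf n\rangle_+^2\,\nabla W\,dt .$$
By stationarity, at each time $v$ is a standard Gaussian independent of the position, of $y$ and of $\tilde x$. Jensen's and Minkowski's inequalities now give
$$\|\Phi_2+\mathsf B\Phi_2\|\le Ch\,\|\langle\nabla U(x)-\nabla U(\tilde x),V(y)\rangle\|=Ch\,\|D(x,y)-D(\tilde x,y)\|\le Ch[V].$$

*Step 3: $F$ is close to a smooth function of $y$.* Put
$$\delta=\|F-\mathsf P^*F\|,\qquad\eta=(\delta\|F\|/p)^{1/2}+e^{-q/2}M .$$
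Since $\delta\le2\|F\|$, we have $\delta\le C\eta$. The operators $\mathsf E_x,\mathsf E_y$ are orthogonal projections, and $\mathsf J\mathsf B$ is a contraction. Hence
$$\tfrac p2\big(\|F-\mathsf E_xF\|^2+\|F-\mathsf E_yF\|^2\big)\le\langle F-\mathsf P^*F,F\rangle\le p\eta^2 .$$
Let $f_0=\mathsf E_xF$, and let $f=(P_hf_0)(y)$. Apply (E.6) to $H(x,y)=(f_0(x)-\mathsf E_yF(y))^2$. This gives $\mathbb E(f_0(x')-\mathsf E_yF(y))^2\le C\eta^2$.

Now $f(y)=\mathbb E[f_0(x')\mid y]$ and $h|\nabla f(y)|^2\le\operatorname{Var}(f_0(x')\mid y)$. Also $\mathsf J$ is an isometry that fixes $f_0(x)$. It follows that
$$\|F-f\|+\|\mathsf JF-f\|+\sqrt h\,\|\nabla f\|\le C\eta,\qquad|\nabla f|\le M/\sqrt h.\tag{E.9}$$

*Step 4: the weak bound on $\nabla f$.* Put $r=F-\mathsf B^*\mathsf JF$. The definition of $\mathsf P$ gives $\|r\|\le C(\delta+p\eta)$. The function $F+\mathsf JF$ is orthogonal to $\Phi_1$, and
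$$\langle F+\mathsf JF,\Phi_2\rangle=\langle r,\Phi_2\rangle+\langle\mathsf JF-f,\ \Phi_2+\mathsf B\Phi_2\rangle .$$
Since $\langle f,\Phi_2\rangle=0$, we also have
$$2\langle f,\Phi_1\rangle=\langle2f-F-\mathsf JF,\ \Phi_1-\Phi_2\rangle-\langle F+\mathsf JF,\Phi_2\rangle .$$
By (E.8) and (E.9),
$$|\langle f,\Phi_1\rangle|\le Ch\eta[V]+C\sqrt h\,(\delta+p\eta)\|V\| .$$
Gaussian integration by parts gives $\langle f,\Phi_1\rangle=h\,\mathbb E\langle\nabla f(y),\bar V(x)\rangle$. Replacing $\bar V(x)$ by $V(y)$ changes this by at most $Ch\eta\|\nabla V\|$. Since $K\le T^{-1/2}=p/\sqrt h$, the hypotheses of Lemma 4.2 hold with
$$a=C\big(\delta/\sqrt h+\eta/\sqrt T\big),\qquad B=M/\sqrt h .$$

*Step 5: conclusion.* Lemma 4.2 and (E.9) give
$$\|F\|\le\frac{C\delta}{\sqrt{\gamma h}}+C\Big(\frac{\delta\|F\|}{\gamma Tp}\Big)^{1/2}+\frac{Ce^{-q/8}M}{\sqrt{\gamma h}} .$$
The middle term is at most $\frac12\|F\|+C\delta/(\gamma Tp)$. Finally, $(\gamma h)^{-1/2}\le C/(\gamma Tp)\le C(qG)^{3/2}/\gamma$. ∎

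### E.5 Proof of Theorem 4.1

Consider the exact chain, and let $1+F$ be its density with respect to $\Pi$ at the start of a round. Then $F$ has mean zero and $|F|\le M$. With $n=\lceil4n_0\rceil$, the round replaces $F$ by $\bar F=n^{-1}\sum_{l<n}(\mathsf P^*)^lF$.

Telescoping gives $\|\bar F-\mathsf P^*\bar F\|\le2\|F\|/n$. By Lemma 4.3,
$$\|\bar F\|\le\tfrac12\|F\|+C(\gamma h)^{-1/2}e^{-q/8}M .$$
After $\lceil\log_2(2M/\epsilon)\rceil$ rounds, our choice of $q$ gives $\|F\|\le\epsilon$. The exact chain is then within $\epsilon/2$ of $\Pi$ in total variation.

There are $O(qn_0)$ steps, and before each of them the law of the exact chain is at most $M\Pi$. By Appendix E.3, the implementation adds an error of at most $CMqn_0e^{-q}\le\epsilon/2$. It uses $O(q^2n_0)=O(q^{7/2}G^{3/2}/\gamma)$ queries. Undoing the rescaling gives the stated bound. ∎

## References

[1] D. Nguyen, X. Dang, Y. Chen. Unadjusted Langevin algorithm for non-convex weakly smooth potentials. arXiv:2101.06369.

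[2] S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. NeurIPS, 2019.

[3] N. Chatterji, J. Diakonikolas, M. Jordan, P. Bartlett. Langevin Monte Carlo without smoothness. arXiv:1905.13285.

[4] M. Erdogdu, R. Hosseinzadeh. On the convergence of Langevin Monte Carlo: the interplay between tail growth and smoothness. arXiv:2005.13097.

[5] S. Chewi, M. Erdogdu, M. Li, R. Shen, M. Zhang. Analysis of Langevin Monte Carlo from Poincaré to log-Sobolev. arXiv:2112.12662.

[6] Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.

[7] Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. COLT, 2022.

[8] J. Fan, B. Yuan, Y. Chen. Improved dimension dependence of a proximal algorithm for sampling. COLT, 2023.

[9] F. Chen, S. Chewi, J. Lu, M. Zhang. High-accuracy simulation of Picard HMC, part I: Gaussian cloud correction. arXiv:2609.38710.

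[10] OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.

[11] W. Guo, B. Yuan, Y. He, J. Liang, M. Tao, Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.

[12] The serial sampling exponent under functional inequalities. arXiv:2612.37448.

[13] H. Zhou, T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.

[14] A. Vacher, O. Chehab, A. Korba. Sampling from multi-modal distributions with polynomial query complexity in fixed dimension via reverse diffusion. arXiv:2501.00565.

[15] I. Lytras, P. Mertikopoulos. Tamed Langevin sampling under weaker conditions. arXiv:2405.17693.

[16] S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. COLT, 2022.

[17] R. Vence-Nogueira. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381.

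[18] S.M. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic, P. Rigollet. Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. COLT, 2021.

[19] N. Grunewald, F. Otto, C. Villani, M. Westdickenberg. A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Ann. Inst. H. Poincaré Probab. Statist.* 45, 2009.

[20] S. Adler. Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions. *Phys. Rev. D* 23, 1981.

[21] J. Bierkens, S. Grazzi, K. Kamatani, G. Roberts. The Boomerang sampler. ICML, 2020.

[22] F. Chen, S. Chewi, J. Lu, M. Zhang. Preprint on the proximal bouncy particle sampler, 2026.

[23] Y. Cao, J. Lu, L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.* 247, 2023.

[24] S. Chatterjee. Spectral gap of nonreversible Markov chains. Preprint, 2023.

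[25] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[26] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206, Springer, 1986.
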